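# The Computational Price of Energy Efficiency Fairness in Multicell Multiuser Downlink

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether max-min fairness among base stations (BSs) is harder to compute in bits per Joule than in bits per second. We consider a multicell downlink with linear beamforming, per-BS power budgets, and interference treated as noise. With single-antenna BSs, the minimum cell rate can be maximized by bisection over linear programs. We prove that maximizing the minimum energy efficiency (EE) is nevertheless NP-hard, already with two users per cell. For single-antenna BSs we also determine the cost of accuracy. A design within a factor $1+\delta$ of the global optimum can be found in time $\delta^{-1/2}$ times a polynomial in the input length and $\log(1/\delta)$, and the exponent $1/2$ is optimal under the strong exponential time hypothesis. With two antennas and two users per cell, the separation holds at constant accuracy if the users of each cell share a common rate. The rate problem is then solvable by conic programming, while the EE problem is approximable within any factor above two but has no polynomial-time approximation scheme unless P = NP.**

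***Index Terms*—Energy efficiency, max-min fairness, computational complexity, approximation scheme, strong exponential time hypothesis.**

## I. Introduction

The energy efficiency (EE) of a base station (BS) is the rate it delivers divided by the power it consumes. When BSs have separate energy supplies, a natural goal is to maximize the smallest of their EEs. Nguyen, Vu, Juntti and Tran [1] developed decentralized algorithms for this max-min EE problem in the multicell multiuser downlink. Like the centralized designs in [2], [3], these algorithms aim at stationary points. Joint scheduling and power control for other EE metrics was studied in [4]. Global EE optimization in interference networks has been approached by monotonic and mixed monotonic programming [5], [6], whose worst-case cost is exponential in the number of links.

The authors of [1] note that the complexity of their problem had not been characterized. For intuition they let the circuit power grow, so that the denominator of the EE becomes constant and the problem turns into max-min rate. They then invoke known results on rate maximization [7], [8]. This argument can only detect difficulty that is already in the numerator, which suggests a question: *can the denominator itself make fairness hard, in a network where rate fairness is easy, and if so, by how much?*

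We show that it can, and for single-antenna BSs we find the exact exponent of the cost. Table I summarizes the results. There $N$ is the number of antennas per BS, $K$ is the number of users per cell, and $1+\delta$ is the approximation factor.

**Table I. Rate fairness and EE fairness compared**

| Setting | Max-min rate | Max-min EE |
|---|---|---|
| $N=1$, $K\ge2$ | Polynomial in $\log(1/\delta)$ | NP-hard. Time $\delta^{-1/2}\cdot\mathrm{poly}$, with optimal exponent under the strong exponential time hypothesis |
| $N=K=2$, common rate in each cell | Polynomial in $\log(1/\delta)$ | Any factor above 2 is achievable. Some constant factor above 1 is NP-hard |
| $N\ge2$, $K\ge2$ | Every constant factor is NP-hard | Every constant factor is NP-hard |

To our knowledge, the EE entries in the first two rows are new. The last row is a short gap version of the hardness of multi-tone problems [8], [9]. It shows that the approximation scheme cannot extend to several antennas.

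Several ingredients have precedents.

- The single-antenna rate problem has the same form as uplink BS association, whose polynomial solvability is known [10].
- Our algorithm is related to Newton-type methods for monotone equations with minima [11], [12]. The method of [12] also solves one linear program (LP) per step. It is polynomial in $\log(1/\delta)$ for probabilistic systems, a guarantee that is impossible here unless P = NP.
- Small monotone circuits can generate polygons with exponentially many vertices, as shown by Hrubeš and Yehudayoff [13]. We use a doubling recursion of this kind.
- Encoding truth assignments by residues modulo primes goes back to [14].

The new step in the lower bound is to realize such a circuit by interfering cells and to match its polygon to the EE constraint of one further BS.

Section II formulates the problems. Sections III and IV give centralized and decentralized algorithms for single-antenna BSs. Section V presents the lower bounds, and Section VI concludes. Longer proofs are in the appendices.

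*Notation:* Bold letters are vectors, and inequalities between them are componentwise. The $k$th unit row vector is $\mathbf e_k$. We write $\mathrm{poly}(\cdot)$ for a quantity bounded by a polynomial in its arguments.

## II. System Model and Problem Formulation

We use the model of [1], with $B$ BSs, $N$ antennas per BS, and $K$ single-antenna users per cell. User $k$ of cell $b$ is called $b_k$. Its beamformer is $\mathbf w_{b_k}\in\mathbb C^{N\times1}$, and its channel from BS $i$ is $\mathbf h_{i,b_k}\in\mathbb C^{1\times N}$.

Transmit power is measured in units of $\epsilon P_0$, where $\epsilon$ is the amplifier efficiency and $P_0$ is the circuit power. Channels are scaled so that the noise power is one. The signal-to-interference-plus-noise ratio (SINR) is then
$$
\gamma_{b_k}=\frac{|\mathbf h_{b,b_k}\mathbf w_{b_k}|^2}{1+\sum_{(i,j)\ne(b,k)}|\mathbf h_{i,b_k}\mathbf w_{i_j}|^2}.\tag{1}
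$$
Up to a constant common to all cells, the EE of BS $b$ is
$$
f_b=\frac{R_b}{1+p_b},\qquad R_b=\sum_{k}\ln(1+\gamma_{b_k}),\qquad p_b=\sum_k\|\mathbf w_{b_k}\|_2^2.\tag{2}
$$
Given budgets $P_b>0$, the max-min EE problem of [1] and its rate counterpart are
$$
\eta^*=\max_{\mathbf w}\{\min_b f_b \mid p_b\le P_b\ \forall b\},\tag{3}
$$
$$
R^*=\max_{\mathbf w}\{\min_b R_b \mid p_b\le P_b\ \forall b\}.\tag{4}
$$
Their *common-rate versions* use $R_b=K\min_k\ln(1+\gamma_{b_k})$ instead. Unless stated otherwise, $R_b$ is as in (2).

An instance consists of channels with rational real and imaginary parts and rational budgets, with total bit length $L$. We exclude the trivial case of optimal value zero. A *$\delta$-solution* is a feasible design whose objective is at least the optimum divided by $1+\delta$. We repeatedly use
$$
\ln(1+\theta x)\ge\theta\ln(1+x),\qquad x\ge0,\quad 0\le\theta\le1.\tag{5}
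$$

The following observation limits how far apart the two problems can be.

**Proposition 1.** *In either version, and for any $N$ and $K$, let $\tilde R$ be the max-min rate under the budgets $\min\{P_b,1\}$. Then $\eta^*\le\tilde R$. A design within a factor $\alpha$ of $\tilde R$ under these budgets is within a factor $2\alpha$ of $\eta^*$.*

*Proof.* Take an EE-optimal design. In every cell with $p_b>1$, divide all beamformers by $\sqrt{p_b}$. No denominator in (1) increases. By (5), a rescaled cell retains rate at least $\eta^*(1+p_b)/p_b\ge\eta^*$. Every other cell also has rate at least $\eta^*$. Hence $\eta^*\le\tilde R$. The second claim follows because $f_b\ge R_b/2$ when $p_b\le1$. ∎

## III. Centralized Design for Single-Antenna BSs

Throughout Sections III and IV, $N=1$ and $K$ is arbitrary.

### A. Equivalent Formulation

Discard the users whose direct channel is zero. For the vector $\mathbf p$ of total BS powers, define
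$$
J_{b_k}(\mathbf p)=\frac{1+\sum_{i\ne b}|h_{i,b_k}|^2p_i}{|h_{b,b_k}|^2},\qquad J_b(\mathbf p)=\min_kJ_{b_k}(\mathbf p).\tag{6}
$$
Each $J_b$ is positive, nondecreasing and concave. For fixed $\mathbf p$,
$$
R_b=-\sum_k\ln\Big(1-\frac{|w_{b_k}|^2}{p_b+J_{b_k}(\mathbf p)}\Big).
$$
This is convex in the split of $p_b$ among the users, and the split does not affect other cells. It is therefore optimal to serve only the best user, as is well known [15]. We may thus take
$$
f_b(\mathbf p)=\frac{\ln(1+p_b/J_b(\mathbf p))}{1+p_b}.\tag{7}
$$
For a target $\eta>0$,
$$
f_b(\mathbf p)\ge\eta\iff J_b(\mathbf p)\le\tau(p_b),\qquad \tau(p)\triangleq\frac{p}{e^{\eta(1+p)}-1}.\tag{8}
$$
So $\tau(p)$ is the interference level that a cell can tolerate at power $p$. By (5),
$$
J_b(\mathbf p)\le(1+\delta)\tau(p_b)\ \Longrightarrow\ f_b(\mathbf p)\ge\eta/(1+\delta).\tag{9}
$$

In the rate problem the tolerance is linear in $p$. The only difference between (3) and (4) is therefore the curvature of $\tau$, which the next lemma controls uniformly in $\eta$.

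**Lemma 1.** *The function $\tau$ is strictly increasing and concave up to its maximizer $\hat p$, and decreasing afterwards. For rational $\eta>0$ and $\delta\in(0,1]$, there exist a rational $\bar p\in(0,\hat p]$ and a concave, strictly increasing, piecewise linear function $\lambda$ on $[0,\bar p]$ such that*
$$
\tau(p)\le\lambda(\min\{p,\bar p\})\quad(p\ge0),\qquad \lambda(p)\le(1+\delta)\tau(p)\quad(0\le p\le\bar p).\tag{10}
$$
*The function $\lambda$ has rational data and at most $M=\lceil20/\sqrt\delta\rceil$ pieces. It can be computed in time $\delta^{-1/2}$ times a polynomial in $\eta$ and the bit lengths of $\eta$ and $\delta$.*

The proof is in Appendix A.

### B. Successive Linear Programming Approach

Let $0=t_0<t_1<\cdots$ be the breakpoints of $\lambda$, the last being $\bar p$. Let $\ell_j$ be the affine function equal to $\lambda$ on $[t_{j-1},t_j]$. Collinear pieces are merged, so the slopes strictly decrease. Given one piece $j_b$ for each BS, consider the LP
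$$
\max_{\mathbf x\ge\mathbf 0}\Big\{\sum_bx_b\ \Big|\ \ell_{j_b}(x_b)\le J_{b_k}(\mathbf x)\ \ \forall b,k\Big\}.\tag{11}
$$
Its inequalities point the opposite way to (8). This turns the choice of a user into a conjunction of constraints, and the LP computes a lower bound on the powers needed to reach the target.

**Algorithm 1** Centralized test of the target $\eta$

1. Compute $\lambda$. Set $j_b:=1$ and $c_b:=\min\{P_b,\bar p\}$ for all $b$.
2. Solve (11). If it is unbounded, or its solution $\mathbf x$ has $x_b>c_b$ for some $b$, **reject**.
3. If $x_b\le t_{j_b}$ for all $b$, **return** $\mathbf x$.
4. For each $b$ with $x_b>t_{j_b}$, increase $j_b$ until $t_{j_b-1}<x_b\le t_{j_b}$. Go to step 2.

**Theorem 1.** *Let $N=1$ and $\delta\in(0,1]$. Algorithm 1 solves at most $B\lceil20/\sqrt\delta\rceil$ LPs. It rejects only if $\eta>\eta^*$. If it does not reject, it returns feasible powers with minimum EE at least $\eta/(1+\delta)$. Consequently, a $\delta$-solution of (3) can be computed in time*
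$$
\delta^{-1/2}\,\mathrm{poly}(L,\log(1/\delta)).
$$

The proof is in Appendix B. The bound on the number of LPs per target does not depend on the channels, the budgets, or $K$.

*Remark 1.* For the rate problem with SINR target $\gamma$, take $\lambda(p)=p/\gamma$ and $c_b=P_b$. There is one piece, so the same proof shows that one LP decides the target exactly. Thus (4) has a $\mathrm{poly}(L,\log(1/\delta))$ algorithm when $N=1$, in agreement with [10]. In particular, the multi-tone argument of [1] for $K\ge2$ needs more than one antenna.

## IV. Decentralized Approach for Single-Antenna BSs

BS $b$ can obtain $J_b(\mathbf p)$ from the measurements of its own users. This permits a power control iteration in the style of Yates [16]. Only the target and a status flag per BS and round cross the backhaul. The update need not be scalable in the sense of [16], so the analysis uses monotonicity alone.

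**Algorithm 2** Decentralized test of the target $\eta$

1. Each BS sets $p_b:=0$ and $c_b:=\min\{P_b,\hat p\}$.
2. Each BS measures $J_b(\mathbf p)$. If $J_b(\mathbf p)>\tau(c_b)$ for some $b$, **reject**.
3. In parallel, each BS with $J_b(\mathbf p)>(1+\delta)\tau(p_b)$ moves to the power in $[0,c_b]$ at which $\tau$ equals the measured value.
4. If no power changed, **return** $\mathbf p$. Otherwise go to step 2.

**Proposition 2.** *Let $N=1$, and let $\Lambda=\max_{b,k}(1+\sum_{i\ne b}|h_{i,b_k}|^2P_i)$. With exact measurements, Algorithm 2 stops within $1+B(1+\log_{1+\delta}\Lambda)$ rounds. It rejects only if $\eta>\eta^*$, and any returned vector has minimum EE at least $\eta/(1+\delta)$.*

*Proof.* Suppose that a feasible $\mathbf z$ achieves $\eta$. Truncating its entries at $\hat p$ preserves (8), so assume $z_b\le c_b$. If $\mathbf p\le\mathbf z$, then
$$
J_b(\mathbf p)\le J_b(\mathbf z)\le\tau(z_b)\le\tau(c_b).
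$$
Hence there is no rejection, and the next iterate is again at most $\mathbf z$. The guarantee on return is (9).

The first update of BS $b$ makes $\tau(p_b)\ge J_b(\mathbf 0)$. Each later update multiplies $\tau(p_b)$ by more than $1+\delta$, and $\tau(p_b)$ never exceeds $\Lambda J_b(\mathbf 0)$. Every round but the last contains an update. ∎

## V. Complexity Analysis of Max-Min EE

### A. Single-Antenna BSs

The strong exponential time hypothesis (SETH) [17] states that for every $\alpha>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\alpha)n})$.

**Theorem 2.** *Restrict (3) to $N=1$, $K=2$ and $P_b=1$ for all $b$.*

*(a) For every fixed rational $\eta>0$, deciding whether $\eta^*\ge\eta$ is NP-hard. Unless P = NP, no algorithm computes $\delta$-solutions in time $\mathrm{poly}(L,\log(1/\delta))$.*

*(b) Under SETH, there is no $\alpha\in(0,1/2)$ for which $\delta$-solutions can be computed in time $\delta^{-1/2+\alpha}\,\mathrm{poly}(L,\log(1/\delta))$.*

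By duplicating users, the theorem extends to every $K\ge2$. Theorems 1 and 2 together show that the exponent of $1/\delta$ is exactly $1/2$ under SETH.

The reduction rests on the following observation. At very low power, $\tau$ is almost linear. A two-user cell must then transmit roughly the smaller of two affine functions of the other powers, so it acts as a gate.

Define a *positive circuit* with input $y\ge0$ as a sequence of gates
$$
v_j=\min\{A_{j,1},A_{j,2}\},\qquad j=1,\dots,B-1,
$$
followed by an output $A_B$. Each $A_{j,k}$ is affine in $(y,v_1,\dots,v_{j-1})$, and $A_B$ is affine in $(v_1,\dots,v_{B-1})$. All coefficients are nonnegative rationals, and all constant terms are positive. We write $F(y)$ for the output value.

**Lemma 2.** *Take a formula in conjunctive normal form with $n$ variables and $m$ clauses, and a rational $\omega\in(0,1/8]$. In polynomial time one can construct a positive circuit with $B-1$ gates and a positive integer $Q\le2^{n+o(n)}$, where $B$ and $Q$ do not depend on $\omega$, with these properties.*

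1. *All gate values are at most $1$ for $y\le1$.*
2. *If the formula is satisfiable, then $F(y)=y/(1+y)$ for some $y\in(0,5\omega]$.*
3. *Otherwise $F(y)\ge(1+\Delta)\,y/(1+y)$ for all $y\ge0$, where $\Delta=\omega/(40mQ^2)$.*

Lemma 2 is proved in Appendix C. One further BS transmits $y$ and receives $F(y)$ as interference. Its normalized tolerance is close to $y/(1+y)$, so it can meet the target only near a power level that encodes a satisfying assignment. The $2^n$ candidate levels are about $2^{-n}$ apart, and missing one costs about the square of that distance. This explains the exponent. Appendix D completes the proof.

*Remark 2.* In these instances only one BS has a transmit power that matters in the denominator of its EE. The accuracy needed is exponentially fine, and by Theorem 1 inverse-polynomial accuracy is tractable. Part (a) holds at any fixed EE level, whereas the instances for part (b) operate at low SINR.

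### B. Multiple-Antenna BSs

The common-rate version of (4) is SINR balancing. It is solvable to any accuracy in polynomial time by bisection over second-order cone programs [7], [18]. By Proposition 1, the common-rate version of (3) is then approximable within any fixed factor above two. Some constant loss is unavoidable.

**Theorem 3.** *There is an absolute constant $\delta_0>0$ such that computing a $\delta_0$-solution of the common-rate version of (3) is NP-hard for $N=K=2$.*

The proof, in Appendix E, uses a coupling that the rate problem lacks. Power spent on one user raises the SINR that the other user needs in order to maintain the EE of the cell. The resulting $\delta_0$ is small and has not been optimized.

Without the common-rate requirement, a second antenna already rules out approximation of both problems.

**Proposition 3.** *Fix $N\ge2$, $K\ge2$ and a positive integer $c$. It is NP-hard to approximate either (3) or (4) within a factor $2^{B^c}$.*

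The proof is in Appendix F.

## VI. Conclusion

The complexity of EE fairness cannot be read off its large-circuit-power limit. For single-antenna BSs with several users, that limit is solvable by linear programming, while the EE problem is NP-hard and has accuracy exponent exactly $1/2$ under SETH. For two-antenna BSs serving two users at a common rate, the separation appears at constant accuracy. The best polynomial-time approximation factor in the latter case lies between $1+\delta_0$ and $2$ if P ≠ NP, and we have not determined it.

## Appendix A: Proof of Lemma 1

Put $\kappa=1-e^{-\eta}$, $s=\kappa/\eta\le1$ and $\bar\gamma=e^\eta-1$. Substitution gives
$$
\tau(sy)=\frac{s}{\bar\gamma}\,g(y),\qquad g(y)=\frac{y}{G(y)},\qquad G(y)=1+\frac{e^{\kappa y}-1}{\kappa}.\tag{12}
$$
Since $1+x\le e^x\le1+x+x^2$ on $[0,1]$,
$$
1+y\le G(y)\le1+y+\kappa y^2\qquad(\kappa y\le1).\tag{13}
$$

*Shape.* We have $g'=E/G^2$, where $E=G-yG'$. Here $E(0)=1$, $E'(y)=-\kappa ye^{\kappa y}\le-\kappa y$, and $E(1/\kappa)=1-1/\kappa<0$. So $E$ has a unique zero $\hat y=\hat p/s$, and it satisfies $\kappa\hat y\le1$ and $\kappa\hat y^2\le2$. Also $G'=e^{\kappa y}\le G$, which gives $\hat y\ge1$.

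On $[0,\hat y]$ we have $0\le E\le1$ and $yG'\le G$, and hence $G'/G\le2/(1+y)$. Let $g_0(y)=y/(1+y)$. Then
$$
0\le-g''=\frac{G'}{G}\Big(\frac{\kappa y}{G}+\frac{2E}{G^2}\Big)\le\frac{2}{1+y}\cdot\frac{\kappa y(1+y)+2}{(1+y)^2}\le\frac{10}{(1+y)^3}=-5g_0''.
$$
This proves the claims on the shape of $\tau$. By (13), also $g\ge g_0/2$ on $[0,\hat y]$.

*Interpolation error.* Let $[a,a']\subseteq[0,\hat y]$. Since $5g_0-g$ is concave, $g$ exceeds its chord on this interval by at most five times the corresponding amount for $g_0$. The latter is
$$
\frac{(y-a)(a'-y)}{(1+y)(1+a)(1+a')}\le g_0(y)\,\frac{(\sqrt{a'}-\sqrt a)^2}{(1+a)(1+a')}=g_0(y)\sin^2\phi,
$$
where $\phi=\arctan\sqrt{a'}-\arctan\sqrt a$. If $\phi\le2/M$, the relative error of the chord of $g$ is therefore at most $40/M^2\le\delta/10$.

*Construction.* Choose a rational $p'\in[(1-\delta/10)\hat p,\hat p]$. Divide $[0,p']$ into at most $M$ intervals with rational endpoints $t$, such that $\arctan\sqrt{t/s}$ increases by at most $2/M$ across each. This is possible, with room for rounding, because $\pi/2<2$.

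At each endpoint choose a rational value in $[(1-\delta/10)\tau(t),\tau(t)]$, and let $\lambda_0$ be the upper concave envelope of these points. Then
$$
(1-\delta/10)^2\tau\le\lambda_0\le\tau\quad\text{on }[0,p'].
$$
Let $\bar p$ be the first maximizer of $\lambda_0$. Concavity of $\tau$ and $\tau(0)=0$ give $\lambda_0(\bar p)\ge\lambda_0(p')\ge(1-\delta/10)^2\tau(\hat p)$. Since $(1+\delta)(1-\delta/10)^2\ge1$, the function $\lambda=(1+\delta)\lambda_0$ on $[0,\bar p]$ satisfies (10).

Because $1\le\hat y\le1/\kappa$ and $|E'(y)|\ge\kappa y$, bisection at polynomial precision finds $p'$. The rest takes $O(M)$ evaluations of elementary functions at polynomial precision and one planar convex hull. ∎

## Appendix B: Proof of Theorem 1

Define
$$
\mathcal Z=\{\mathbf z\mid 0\le z_b\le c_b,\ J_b(\mathbf z)\le\lambda(z_b)\ \forall b\}.
$$
If $\eta\le\eta^*$, truncating an optimal power vector at $\bar p$ gives a point of $\mathcal Z$, by (8) and (10). By (9) and (10), every point of $\mathcal Z$ has minimum EE at least $\eta/(1+\delta)$. It remains to show that rejection implies $\mathcal Z=\emptyset$ and that a returned vector lies in $\mathcal Z$.

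*The LP solutions increase.* Since each $J_{b_k}$ is nondecreasing, the feasible set of (11) is closed under componentwise maxima. If the LP is bounded, its solution $\mathbf x$ is thus its greatest feasible point. Moreover,
$$
\ell_{j_b}(x_b)=J_b(\mathbf x)\quad\forall b,\tag{14}
$$
since otherwise $x_b$ could be increased.

When step 4 changes $j_b$, the left side of (14) strictly decreases, to $\lambda(x_b)$. So $\mathbf x$ remains feasible, and the next solution is at least $\mathbf x$. It follows that $x_b\ge t_{j_b-1}$ at every pass. At a return we therefore have $\ell_{j_b}(x_b)=\lambda(x_b)$, and (14) gives $\mathbf x\in\mathcal Z$.

*The LP solutions lie below $\mathcal Z$.* We maintain the following invariant: some $\mathbf q\ge\mathbf 0$ satisfies $\ell_{j_b}(q_b)<J_b(\mathbf q)$ for all $b$, and $\mathbf q\le\mathbf z$ for all $\mathbf z\in\mathcal Z$. Initially $\mathbf q=\mathbf 0$ works, because $\ell_1(0)=0$.

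Suppose that $\mathbf x$ is feasible for (11), that $\mathbf z\in\mathcal Z$, and that $\mathbf x\not\le\mathbf z$. Take the largest $\theta\in[0,1)$ for which $\mathbf u=(1-\theta)\mathbf q+\theta\mathbf x\le\mathbf z$. Then $u_b=z_b$ for some $b$. Concavity of $J_b$ gives the strict inequality in
$$
\lambda(z_b)\le\ell_{j_b}(u_b)<J_b(\mathbf u)\le J_b(\mathbf z)\le\lambda(z_b),
$$
which is impossible. So every feasible point of (11) lies below every point of $\mathcal Z$, and rejection implies $\mathcal Z=\emptyset$.

After step 4, replace $\mathbf q$ by $(1-\theta)\mathbf q+\theta\mathbf x$ with $\theta<1$ close to one. The strict inequalities hold by continuity for the changed indices and by concavity for the others. The new vector also lies below $\mathcal Z$, so the invariant is preserved.

*Running time.* Every pass but the last increases some $j_b$, so there are at most $B(M-1)+1\le BM$ passes. All LP coefficients come from the input and from $\lambda$, so their bit lengths do not accumulate.

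The value $\eta^*$ lies between the minimum EE at full power, which is at least $2^{-\mathrm{poly}(L)}$, and $\max_b\ln(1+P_b/J_b(\mathbf 0))\le\mathrm{poly}(L)$. Run the test with accuracy $\delta/3$ inside a bisection on a logarithmic scale, using rational targets. After $O(\log(L/\delta))$ tests the two ends have ratio at most $1+\delta/3$. The best design found is then within a factor $(1+\delta/3)^2\le1+\delta$ of $\eta^*$. ∎

## Appendix C: Proof of Lemma 2

Write $u=y/(1+y)$. For a finite nonempty set $\mathcal T\subset[0,1]$, completing the square gives
$$
\Phi_{\mathcal T}(y)\triangleq\min_{t\in\mathcal T}\{t^2+(1-t)^2y\}=u+(1+y)\operatorname{dist}(u,\mathcal T)^2.\tag{15}
$$

*Step 1: a short circuit for a long progression.* Let $a\in[2\omega,3\omega)$ and $H\in(0,2\omega)$. Put $\sigma_i=2^{-i}H$ and
$$
\mathcal P_i=\{a+j\sigma_i\mid j=0,\dots,2^i\}.
$$
Let $\mathcal E_i$ and $\mathcal O_i$ be its points of even and odd index. Then $\mathcal E_{i+1}=\mathcal P_i$, and $\mathcal O_{i+1}$ consists of the midpoints of consecutive points of $\mathcal P_i$.

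For any $u$, take an interval between consecutive points of $\mathcal P_i$ that contains $u$ or is nearest to it. Its endpoints are points of $\mathcal E_i$ and $\mathcal O_i$ nearest to $u$, and its midpoint is a nearest point of $\mathcal O_{i+1}$. Hence
$$
\tfrac12\big(\operatorname{dist}(u,\mathcal E_i)^2+\operatorname{dist}(u,\mathcal O_i)^2\big)=\operatorname{dist}(u,\mathcal O_{i+1})^2+\tfrac14\sigma_i^2.
$$
Define $U_i=\Phi_{\mathcal E_i}-\tfrac13\sigma_i^2(1+y)$ and $V_i=\Phi_{\mathcal O_i}-\tfrac13\sigma_i^2(1+y)$. By (15), for all $y\ge0$,
$$
\begin{aligned}
U_{i+1}&=\min\{U_i,V_i\}+\tfrac14\sigma_i^2(1+y),\\
V_{i+1}&=\tfrac12(U_i+V_i),\\
\Phi_{\mathcal P_d}&=\min\{U_d,V_d\}+\tfrac13\sigma_d^2(1+y).
\end{aligned}\tag{16}
$$
The initial gates $U_0$ and $V_0$ are
$$
(t^2-H^2/3)+\big((1-t)^2-H^2/3\big)y,\qquad t\in\{a,a+H\}.
$$
Since $t\ge2\omega>H$ and $1-t>3\omega$, their slopes are positive and their constant terms exceed $\omega^2$. Thus $O(d+1)$ gates compute $\Phi_{\mathcal P_d}$.

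*Step 2: encoding the formula.* We may assume that $n$ is large and that no clause is empty. Put $\beta=\lceil2\log_2n\rceil$, and divide the variables into $\lceil n/\beta\rceil$ blocks of size at most $\beta$. Give the blocks distinct primes $\pi_i\in(2^\beta,2^{\beta+1})$, which exist by the prime number theorem. Then
$$
Q\triangleq\prod_i\pi_i\le2^{(\beta+1)(n/\beta+1)}=2^{n+o(n)}.
$$
Identify each assignment to block $i$ with the residue $r<\pi_i$ that it represents in binary. Let $d_i\ge0$ be the least integer with $2^{d_i}\pi_i\ge Q$, and set
$$
\mathcal T_{i,r}=\{\omega(2+X/Q)\mid X=r,\ r+\pi_i,\ \dots,\ r+2^{d_i}\pi_i\}.
$$
Since $r<Q$ and $2^{d_i}\pi_i<2Q$, this is a progression covered by Step 1. All its points are below $5\omega$.

For a clause $c$, let $\mathcal T_c$ be the union of the sets $\mathcal T_{i,r}$ for which assignment $r$ to block $i$ makes a literal of $c$ true. Then $\Phi_{\mathcal T_c}$ is the minimum of the corresponding $\Phi_{\mathcal T_{i,r}}$. There are $O(n^3)$ pairs $(i,r)$, and $d_i=O(n)$. So polynomially many gates compute
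$$
F(y)=\frac1m\sum_c\Phi_{\mathcal T_c}(y)=u+\frac{1+y}{m}\sum_c\operatorname{dist}(u,\mathcal T_c)^2.\tag{17}
$$

*Step 3: positive constant terms.* Apart from the initial gates, every affine form above is a convex combination of earlier gates plus a nonnegative multiple of $1+y$. Number the gates in order of evaluation, lower the value of gate $j$ by $\omega^2/j$, and rewrite all forms in terms of the lowered values.

Because $\omega^2/j$ strictly decreases in $j$, every noninitial form now has a positive constant term. The initial gates keep positive constant terms. The output form acquires one, and $F$ is unchanged. For $y\le1$, each gate is at most $t^2+(1-t)^2\le1$ for some $t\in[0,1]$. This proves property 1.

*Step 4: satisfiable formulas.* By the Chinese remainder theorem, some integer $X\in[0,Q)$ encodes a satisfying assignment. Then $u=\omega(2+X/Q)$ lies in every $\mathcal T_c$, so $F(y)=u$. Since $u<3\omega\le3/8$, we have $0<y=u/(1-u)\le5\omega$.

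*Step 5: unsatisfiable formulas.* Given $u$, let $X$ be an integer nearest to $Q(u/\omega-2)$. Decode its residues into an assignment, choosing arbitrarily on blocks whose residue encodes none. Some clause $c$ is violated, so $\omega(2+X/Q)\notin\mathcal T_c$. Hence $\operatorname{dist}(u,\mathcal T_c)\ge\omega/(2Q)$.

If $u\le10\omega$, then (17) gives $F(y)-u\ge\omega^2/(4mQ^2)\ge\Delta u$. If $u>10\omega$, then $\operatorname{dist}(u,\mathcal T_c)\ge u/2$, and $F(y)-u\ge u^2/(4m)\ge\Delta u$. ∎

## Appendix D: Proof of Theorem 2

Apply Lemma 2, choosing rationals $\eta>0$ and $\omega\in(0,1/8]$ such that
$$
\eta(1+\eta)\,\omega\le\frac{1}{8000\,mBQ^2}.\tag{18}
$$
Put $\zeta=\Delta/(2B(1+\eta))$ and $\mu=\zeta/8$, and take $\kappa,s,\bar\gamma,G$ from (12). Since $\kappa\le\eta$, (18) implies $25\kappa\omega^2\le\zeta/4$.

*The network.* There is one cell for each gate, and one further cell $B$. All budgets are one. Write the powers as $p_j=s\mu v_j$ for $j<B$ and $p_B=sy$, where $v_j$ and $y$ are now free variables. Choose the channels so that
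$$
J_{j_k}=\frac{s\mu}{\bar\gamma}A_{j,k}\quad(j<B),\qquad J_{B_1}=J_{B_2}=\frac{s}{\bar\gamma}A_B.\tag{19}
$$
This is possible because every affine function of the other cells' powers, with nonnegative coefficients and a positive constant term, has the form (6). For now we allow irrational channels.

*Satisfiable formulas.* Take $y$ from property 2, and give each $v_j$ its circuit value. All powers are at most one. By (12), (13) and (19),
$$
\frac{J_j}{\tau(p_j)}=G(\mu v_j)\le1+2\mu\quad(j<B),\qquad \frac{J_B}{\tau(p_B)}=\frac{G(y)}{1+y}\le1+25\kappa\omega^2.
$$
Thus
$$
J_j\le(1+\zeta/4)\,\tau(p_j)\qquad\text{for all }j.\tag{20}
$$

*Unsatisfiable formulas.* Suppose that every cell has EE at least $\eta'=(1-\zeta)\eta$. In particular $y>0$. Concavity gives $1-e^{-\eta'}\ge(1-\zeta)\kappa$. Hence, for every $j$,
$$
\frac{p_j}{J_j}\ge e^{\eta'(1+p_j)}-1\ge e^{\eta'}\big(1-e^{-\eta'}+\eta'p_j\big)\ge\rho\bar\gamma\,(1+p_j/s),
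$$
where $\rho=(1-\zeta)e^{-\zeta\eta}\ge1-\zeta(1+\eta)$.

For $j<B$ this yields $v_j\ge\rho\min_kA_{j,k}$. By induction, $v_j$ is at least $\rho^j$ times its circuit value at $y$. For $j=B$ it yields $y/(1+y)\ge\rho A_B$. Since $\rho^B\ge1-\Delta/2$, property 3 gives
$$
\frac{y}{1+y}\ge\rho^BF(y)\ge(1-\Delta/2)(1+\Delta)\frac{y}{1+y}.
$$
This is impossible for $0<\Delta<1$. Hence $\eta^*<(1-\zeta)\eta$.

*Rational channels.* Choose rational direct channels, and then rational cross channels, so that each nonzero coefficient in (19) is multiplied by a factor in $[1-\zeta/2,\,1-\zeta/4]$. Polynomially many bits suffice.

In the satisfiable case, (20) now gives $J_j\le\tau(p_j)$. By (5), no EE grows by more than a factor $1/(1-\zeta/2)$. Since $1-\zeta\le(1-\zeta/2)^2$, the rational instance satisfies
$$
\text{satisfiable}\ \Rightarrow\ \eta^*\ge\eta,\qquad\text{unsatisfiable}\ \Rightarrow\ \eta^*<(1-\zeta/2)\eta.\tag{21}
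$$
For $\delta=\zeta/4$, a $\delta$-solution has value at least $(1-\zeta/4)\eta$ in the first case. Evaluating it to polynomially many bits therefore decides satisfiability.

*Choice of parameters.* For (a), keep $\eta$ fixed and take the largest $\omega\le1/8$ allowed by (18). Then $L$ and $\log(1/\delta)$ are polynomial in $n$ and $m$, and both claims follow from (21).

For (b), take $\omega=1/8$ and $\eta=1/(2000\,mBQ^2)$. Then (18) holds, $L=\mathrm{poly}(n,m)$, and
$$
1/\delta=O(mBQ^2)\le2^{2n+o(n)}\,\mathrm{poly}(m).
$$
An algorithm as in (b) would decide satisfiability in time $2^{(1-2\alpha)n+o(n)}\mathrm{poly}(m)$, whatever the clause width. This contradicts SETH. ∎

## Appendix E: Proof of Theorem 3

We reduce from 3-SAT with three distinct variables per clause. Fix
$$
T=4000,\qquad\rho=2^{-1/(T+1)}>0.999,\qquad\eta_0=2\ln\tfrac32,\qquad\eta_1=2\ln(1+\rho/2)<\eta_0.
$$
A small rational constant $\mu>0$ is chosen below. If a cell has EE at least $\eta_1$, Bernoulli's inequality shows that both its users have
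$$
\gamma_{b_k}\ge(1+\rho/2)^{1+p_b}-1\ge\tfrac{\rho}{2}(1+p_b).\tag{22}
$$

*The network.* Each variable has a *variable cell* with budget 2. Both its users have direct channel $\mu^{-1/2}[1\ \ 1]$ and receive no inter-cell interference. Write the total powers on its two antennas as $2\mu a$ and $2\mu\bar a$.

In every other cell, user $k$ hears only antenna $k$ of its own BS, and at most one antenna of each other BS. Its SINR is at most the power on antenna $k$ divided by a function $I_k$, with equality if each beam uses only its own antenna. As in (6), $I_k$ can be any affine function of the heard antenna powers of the other BSs, with nonnegative coefficients and a positive constant term. There are two such cell types.

- Each variable has *chain cells* $i=1,\dots,T$ with budget 2. Write their antenna powers as $x_i$ and $\mu v_i$, and put $v_0=\bar a$. They have $I_1=\mu+a/2$ and $I_2=2\mu(\mu+v_{i-1})$.
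- A *test cell* for a quantity $Y$ has budget $2\mu$ and $I_1=I_2=2\mu(\mu+Y)$.

Each variable has a test cell with $Y=v_T$. Each clause has a test cell whose $Y$ is half the sum of three terms. A positive literal contributes the $\bar a$ of its variable, and a negative literal contributes the $a$.

*Satisfiable formulas.* Fix a satisfying assignment. In a variable cell, put both beams on antenna 1 if the variable is true and on antenna 2 otherwise, each with amplitude $\sqrt\mu$. Both SINRs equal $1/2$, and the total power is $2\mu$.

If $(a,\bar a)=(1,0)$, set $x_i=1$ and $v_i=3(\mu+v_{i-1})$. For small $\mu$ we have $v_i\le1$, and both chain SINRs are at least $3/2$. As $\mu\to0$, the EE of these cells tends to $\ln(5/2)>\eta_0$.

If $(a,\bar a)=(0,1)$, set $x_i=\mu$ and $v_i=1$. Both chain SINRs are then at least $1/(2+2\mu)$, at total power $2\mu$.

Every test has $Y\le1$, so power $\mu$ on each antenna gives SINRs at least $1/(2+2\mu)$. Altogether, $\eta^*\ge\eta_0-o(1)$ as $\mu\to0$, uniformly in the formula.

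*Unsatisfiable formulas.* Suppose that $\eta^*\ge\eta_1$, so that (22) holds in all cells.

In a variable cell, let $S_1$ and $S_2$ be the received powers of the two beams. Then $S_1\ge\frac\rho2(1+S_2)$ and $S_2\ge\frac\rho2(1+S_1)$. Adding gives $S_1+S_2\ge2\rho/(2-\rho)\ge2\rho^2$. The triangle inequality gives $\sqrt{S_1+S_2}\le\sqrt{2a}+\sqrt{2\bar a}$. Hence
$$
\sqrt a+\sqrt{\bar a}\ge\rho.\tag{23}
$$

In a test cell some antenna has power at most $\mu$, so (22) forces $Y\le1/\rho$. In a chain cell, (22) gives $x_i\ge\rho a/4\ge a/5$ and $v_i\ge\rho(1+x_i)v_{i-1}$. Together with $v_T\le1/\rho$, this yields
$$
\bar a\,(1+a/5)^T\le\rho^{-T-1}=2.
$$
Since $(1+1/500)^{4000}\ge2^8>200$, the values $a$ and $\bar a$ cannot both exceed $1/100$. By (23), the larger of them is at least $(\rho-0.1)^2>0.8$.

Declare a variable true when $a\ge\bar a$. Some clause is violated, and its test has $Y>1.2>1/\rho$, a contradiction. Thus $\eta^*<\eta_1$, for every $\mu$.

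*The gap.* Fix $\mu$ so that satisfiable formulas give $\eta^*\ge(\eta_0+\eta_1)/2$. Every nonzero channel is a multiple of $\mathbf e_1$, $\mathbf e_2$ or $[1\ \ 1]$, and the multipliers come from a finite list independent of the formula. Replacing them by close rationals changes every SINR, and by (5) every EE, by a factor arbitrarily close to one. A constant gap between the two cases remains. ∎

## Appendix F: Proof of Proposition 3

It is NP-complete to decide whether the vertices of a digraph can be colored with two colors so that no directed cycle is monochromatic [19]. Use one cell per vertex, with budget one. Let $C=2^{B^c+2}$ and $S=2BC^2$.

For $k=1,2$, set $\mathbf h_{b,b_k}=S^B\mathbf e_k$, and set $\mathbf h_{i,b_k}=CS^B\mathbf e_k$ for each arc $i\to b$. All other channels are zero. If $x_{b,k}$ is the total power on antenna $k$ of BS $b$, then
$$
\gamma_{b_k}\le\frac{x_{b,k}}{S^{-2B}+C^2\sum_{i\to b}x_{i,k}},\tag{24}
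$$
with equality when each beam uses only its own antenna.

Suppose that a valid coloring exists. Choose ranks $n_b\in\{1,\dots,B\}$ that increase along monochromatic arcs. Let BS $b$ serve only the user of its color, on the corresponding antenna, with power $S^{n_b-B}$. Each of the two terms in the denominator of (24) is then at most half of this power. Hence $R^*\ge\eta^*\ge\frac12\ln2$.

Suppose that no valid coloring exists, and take any design. Color each BS by whichever of its first two users has the larger SINR. Some directed cycle is monochromatic, say of color $k$. At the vertex $b$ of this cycle with the least $x_{b,k}$, (24) gives $\gamma_{b_k}\le C^{-2}$, and so $R_b\le2C^{-2}$. Hence $\eta^*\le R^*\le2C^{-2}$.

The ratio between the two cases is at least $C^2(\ln2)/4>2^{B^c}$. ∎
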